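\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\C{\mathbb{C}}
\def\E{\mathop{\mathbb{E}}\nolimits}
\def\cond{\mathsf{cond}}
\def\Cw{\mathsf{Cw}}
\def\Pn{\mathcal{P}_n}
\def\e{\varepsilon}
\def\z{\zeta}
\def\db{\bar\partial}

\begin{document}

\title{\bf How well conditioned can characteristic polynomials be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}{\small
{\bf Abstract.}\quad
We determine the smallest growth exponent that a choice of basis, or of norm, can give to the largest condition number of the zeros of the characteristic polynomial of an $n\times n$ complex Gaussian matrix. The choice may depend on $n$ but not on the matrix. In probability, the optimum is $n^{1/\sqrt2+1/4+o(1)}$ over all bases, with the Euclidean norm on the coefficients, and $n^{\sqrt2-1/2+o(1)}$ over all norms. We also prove that the largest componentwise condition number in the monomial basis is $n^{(\sqrt6-1)/2+o(1)}$.
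}\end{quote}

\noindent{\bf AMS subject classifications:} 65F35, 65H04, 60B20

\smallskip
\noindent{\bf Key words:} characteristic polynomial, condition, optimal basis, Ginibre ensemble, log-correlated fields

\section{Introduction}

Students of numerical linear algebra are warned not to compute eigenvalues as zeros of the characteristic polynomial $\chi_A$. B\"urgisser, Cucker and Rocha Cardozo~\cite{BCR} supported this warning with a theorem: for a complex Gaussian $n\times n$ matrix, the logarithm of the condition number of a randomly chosen zero of $\chi_A$ has expectation at least $\frac12n\ln n-O(n)$. They use the Euclidean norm of the coefficients in the monomial basis, and they stress that this is a choice. The Weyl norm, they show, does not escape the bound. Moroz~\cite{Moroz} later derived exponential lower bounds from the location of the zeros alone.

The dependence of root-finding on the basis is a classical subject~\cite{Gautschi,Zhang}. For instance, the Bernstein basis cannot be uniformly improved upon among bases that are nonnegative on an interval~\cite{FG}. One can also fix the norm and look for the best conditioned polynomial~\cite{BEMO}. Our question, which does not seem to have been asked, fixes the random polynomial instead: {\em if we are free to choose the basis, or even the norm, how well conditioned can the characteristic polynomial of a typical matrix be made?}

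Let $\Pn$ be the space of complex polynomials of degree at most $n$, with a norm $\|\ \|$. The relative condition number of $p\in\Pn$ at a simple zero $\z\ne0$ is
$$
\cond(p,\z):=\lim_{\delta\to0}\ \sup_{0<\|\tilde p-p\|\le\delta}
\frac{|\tilde\z-\z|}{\|\tilde p-p\|}\,\frac{\|p\|}{|\z|},
$$
where $\tilde\z$ is the zero of $\tilde p$ near $\z$. We write $\cond_{\max}(p)$ for its maximum over the zeros.

Throughout, $A\in\C^{n\times n}$ has independent standard complex Gaussian entries, with $\E|A_{ij}|^2=1$. Norms and bases are deterministic and may depend on $n$. An event holds {\em with high probability} (w.h.p.) if its probability tends to~$1$ as $n\to\infty$.

\begin{theorem}\label{th:basis}
Let $\alpha_1:=\frac1{\sqrt2}+\frac14=0.957\ldots$ and $\e>0$. For every sequence of bases of the spaces $\Pn$, with the Euclidean norm on the coefficients, w.h.p.
$$
\cond_{\max}(\chi_A)\ \ge\ n^{\alpha_1-\e}.
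$$
For the basis $X^k/\sqrt{k!}$, $0\le k\le n$, w.h.p.\ $\cond_{\max}(\chi_A)\le n^{\alpha_1+\e}$.
\end{theorem}

Theorem~\ref{th:basis} covers all norms given by an inner product. Other norms can do strictly better. Put
$$
U(z):=\begin{cases}\frac12(|z|^2-n+n\ln n)&\text{if }|z|\le\sqrt n,\\
n\ln|z|&\text{if }|z|\ge\sqrt n.\end{cases}
$$

\begin{theorem}\label{th:norm}
Let $\alpha_2:=\sqrt2-\frac12=0.914\ldots$ and $\e>0$. For every sequence of norms on the spaces $\Pn$, w.h.p.
$$
\cond_{\max}(\chi_A)\ \ge\ n^{\alpha_2-\e}.
$$
For the norm $\|p\|:=\sup_{\C}|p|e^{-U}$, w.h.p.\ $\cond_{\max}(\chi_A)\le n^{\alpha_2+\e}$.
\end{theorem}

One may instead measure the error in each coefficient of $p=\sum a_kX^k$ relative to that coefficient. This gives the componentwise condition number
$$
\Cw(p,\z)=\frac{\sum_k|a_k|\,|\z|^k}{|\z|\,|p'(\z)|}.
$$
The simulations in~\cite[\S4.1]{BCR} suggest that its maximum $\Cw_{\max}(\chi_A)$ over the zeros grows sublinearly, or perhaps linearly. We find the exponent, and it is smaller than the one any norm achieves.

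\begin{theorem}\label{th:cw}
Let $\alpha_3:=\frac{\sqrt6-1}2=0.724\ldots$. As $n\to\infty$,
$$
\frac{\ln\Cw_{\max}(\chi_A)}{\ln n}\ \longrightarrow\ \alpha_3
$$
in probability and in mean.
\end{theorem}

The three exponents come from the extremes of $\Psi:=\ln|\chi_A|-U$. Rider and Vir\'ag~\cite{RV} showed that this field is asymptotically Gaussian with logarithmic correlations. Lambert~\cite{Lambert} showed that its maximum in the bulk is $(1/\sqrt2+o(1))\ln n$. Its exponential moments were computed by Webb and Wong~\cite{WW} at one point, and by Bourgade, Dubach, Hartung and Keles~\cite{BDHK} at several separated points with nonnegative exponents.

Conditioning requires further information. We must control the {\em smallest} values of $|\chi_A'|e^{-U}$ over all eigenvalues. We must find extreme values inside an {\em arbitrary} large set, since a norm can discount the regions it likes. And Theorem~\ref{th:cw} is governed by a high and a low point of $\Psi$ on a {\em common circle}. Section~\ref{se:prelim} provides these estimates, Section~\ref{se:proofs} deduces the theorems, and Section~\ref{se:remarks} comments on them.

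\section{Preliminaries}\label{se:prelim}

We write $L:=\ln n$ and take $n$ large. The letters $C,c$ denote positive constants that may change from line to line. A quantity is {\em negligible} if it is $O(n^{-a})$ for every $a$. The closed disk with center $z$ and radius $R$ is $D(z,R)$, and
$$
D:=D(0,\sqrt n),\qquad B:=D(0,\sqrt n-n^{1/4}),\qquad\sigma:=\tfrac1\pi\mathbf 1_D .
$$
Integrals are with respect to area, unless arc length $|dz|$ is indicated. Note that $U(z)=\int\ln|z-w|\,\sigma(w)\,dw$. We write $\chi=\chi_A=\sum a_kX^k$ and, for an eigenvalue $\lambda$,
$$
\Psi^*(\lambda):=\ln|\chi'(\lambda)|-U(\lambda).
$$

\subsection{Condition with respect to an arbitrary norm}

For a norm on $\Pn$ let $\omega(z):=\max_{\|q\|\le1}|q(z)|$. A perturbation $q$ of $p$ moves the zero $\z$ by $-q(\z)/p'(\z)$ to first order. Hence
\begin{equation}\label{eq:cond}
\cond(\chi,\lambda)=\frac{\|\chi\|\,\omega(\lambda)}{|\lambda|\,|\chi'(\lambda)|}
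=\|\chi\|\,\omega(\lambda)e^{-U(\lambda)}\,\frac{e^{-\Psi^*(\lambda)}}{|\lambda|}.
\end{equation}
The basis in Theorem~\ref{th:basis} is orthonormal for the {\em Fock norm}, given by $\|p\|_F^2=\frac1\pi\int|p|^2e^{-|z|^2}$. For this norm $\omega_F(z)^2=\sum_{k\le n}|z|^{2k}/k!$, which is at most $e^{|z|^2}$, and at most $(|z|^2/n)^ne^n$ outside $D$. By Stirling's formula,
\begin{equation}\label{eq:stirling}
n!\,\omega_F^2\le C\sqrt n\,e^{2U}\ \text{ on }\C,\qquad
n!\,e^{|z|^2}\asymp\sqrt n\,e^{2U(z)}\ \text{ on }D.
\end{equation}

For $z\in D$, the entire function $w\mapsto\chi(w)e^{-U(z)-\bar z(w-z)}$ has modulus at most $e^{\Psi(w)+1/2}$ on $D(z,1)$. The mean value and Cauchy inequalities therefore give, for fixed $\gamma>0$, $z\in D$ and eigenvalues $\lambda\in D$,
\begin{equation}\label{eq:submean}
e^{\gamma\Psi(z)}\le C\int_{D(z,1)}e^{\gamma\Psi},\qquad
e^{2\Psi^*(\lambda)}\le C\int_{D(\lambda,1)}e^{2\Psi}.
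\end{equation}

\subsection{Eigenvalues and coefficients of Gaussian matrices}

Up to sign, $a_k$ is the sum of the $\binom nk$ principal minors of order $n-k$. Distinct minors are orthogonal in $L^2$, and one of order $j$ has second moment $j!$. Thus $\E a_j\bar a_k=\delta_{jk}\,n!/k!$. Each coordinate of $\chi$ in any Fock-orthonormal basis therefore has second moment $n!$, and
\begin{equation}\label{eq:second}
\E\|\chi\|_F^2=(n+1)\,n!,\qquad \E e^{2\Psi(z)}\le C\sqrt n\quad(z\in\C).
\end{equation}

We also need a lower bound. By~\cite[Thm.~1.3]{Lambert} with $\beta=r=\frac12$, for every $\delta>0$ the set $\{|z|\le\frac12\sqrt n:\Psi(z)\ge\frac12L\}$ has area at least $n^{1/2-\delta}$ w.h.p. Together with~\eqref{eq:stirling} this gives, for every $\delta>0$,
\begin{equation}\label{eq:focklow}
\|\chi\|_F^2\ge n^{1-\delta}\,n!\qquad\text{w.h.p.}
\end{equation}

The eigenvalues have joint density $(\pi^n\prod_{k\le n}k!)^{-1}e^{-\sum|\lambda_i|^2}\prod_{i<j}|\lambda_i-\lambda_j|^2$, see~\cite{Ginibre}. Let a hat mark the objects associated with a Gaussian matrix of size $n-1$. Singling out one eigenvalue, as in the proof of~\cite[Thm.~2]{BCR}, we get for $F\ge0$
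\begin{equation}\label{eq:palm}
\E\sum_\lambda F\Big(\lambda,\frac{\chi}{X-\lambda}\Big)
=\int\E\Big[F(z,\hat\chi)\,\frac{|\hat\chi(z)|^2e^{-|z|^2}}{\pi\,(n-1)!}\Big]dz .
\end{equation}
On $B$ the last fraction is at most $Cn^{-1/2}e^{2\hat\Psi(z)}$, and $U-\hat U$ is constant.

The Chernoff bound for the Poisson distribution gives, for $r,t\ge0$,
\begin{equation}\label{eq:poisson}
\sum_{\sqrt k\ge r+t}\frac{r^{2k}e^{-r^2}}{k!}\le e^{-t^2},\qquad
\sum_{\sqrt k\le r-t}\frac{r^{2k}e^{-r^2}}{k!}\le e^{-t^2}.
\end{equation}
In particular, the eigenvalue intensity $\rho_0(z)=\frac1\pi e^{-|z|^2}\sum_{k<n}|z|^{2k}/k!$ satisfies
\begin{equation}\label{eq:rho0}
|\rho_0(z)-\sigma(z)|\le e^{-(|z|-\sqrt n)^2}.
\end{equation}
So w.h.p.\ all eigenvalues satisfy $1/L\le|\lambda|\le\sqrt n+n^{1/4}$. We will also use the window
$$
W(r):=\{k\ge0:|\sqrt k-r|\le L^{2/3}\}.
$$
It has at most $CL^2(1+r)$ elements, and $\sum_{k\notin W(r)}r^{2k}e^{-r^2}/k!$ is negligible, uniformly in $r$.

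\subsection{Bounds for exponential moments}

Fix a smooth radial probability density $\phi$ supported in the unit disk, and put
$$
\phi_{z,R}:=R^{-2}\phi\Big(\frac{\cdot-z}R\Big),\qquad
f_{z,R}:=\ln|\cdot|*\phi_{z,R},\qquad f_{z,0}:=\ln|\cdot-z|.
$$
Then $f_{z,R}(w)=\ln\max(R,|w-z|)+O(1)$, and $f_{z,R}=f_{z,0}$ outside $D(z,R)$. Let
$$
\Lambda(f):=\sum_\lambda f(\lambda)-\int f\sigma,\qquad\Psi_R(z):=\Lambda(f_{z,R}).
$$
Thus $\Psi_0=\Psi$, and $\Psi_R$ is $\Psi$ averaged at scale $R$. We consider sums
$$
f=\sum_j\gamma_jf_{z_j,R_j},\qquad Q:=\sum_j\gamma_j,
$$
with a bounded number of terms and bounded real $\gamma_j$. All estimates are uniform in the $z_j$ and $R_j$.

\begin{proposition}\label{pr:gauss}
{\rm(a)} Suppose that $R_j\ge R\ge1$ and $|z_j|+R_j\le\sqrt n-n^{1/5}$ for all $j$. With $\nu:=\sum\gamma_j\phi_{z_j,R_j}$ and
$$
V(f):=\frac12\iint\ln\frac{\sqrt n}{|u-w|}\,\nu(u)\nu(w)\,du\,dw
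$$
we have
$$
\ln\E e^{\Lambda(f)}=\tfrac12V(f)+O\big(|Q|+L/R+L^3n^{-1/5}\big).
$$
{\rm(b)} Suppose that $R_j\in\{0\}\cup[1,\infty)$ and $|z_j|+R_j\le\sqrt n-2n^{1/5}$ for all $j$, and that the negative $\gamma_j$ with $R_j=0$ have sum at least $-1$. With $d_{ij}:=\max(1,R_i,R_j,|z_i-z_j|)$ we have
$$
\E e^{\Lambda(f)}\le n^{o(1)}\prod_{i,j}\big(\sqrt n/d_{ij}\big)^{\gamma_i\gamma_j/4}.
$$
\end{proposition}

For radii that are at least a power of $n$, estimates like (a) are in~\cite[Prop.~2.3]{Lambert} and~\cite[Thm.~1.3]{BDHK}. Part (b), with its negative exponents and merging points, requires slowly growing radii, so we give a proof. It follows the Ward identity method of Ameur, Hedenmalm and Makarov~\cite{AHM}.

Assume the hypotheses of (a). Let $\tilde z_j:=n/\bar z_j$ be the mirror image of $z_j$ in $\partial D$; terms involving $\tilde z_j$ are omitted if $z_j=0$. Since $|\tilde z_j|-\sqrt n\ge\sqrt n-|z_j|$, the disk $D(\tilde z_j,R_j)$ is at distance at least $n^{1/5}$ from $D$. Put
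$$
m(w):=\sum_j\Big(\frac1{R_j+|w-z_j|}+\frac1{R_j+|w-\tilde z_j|}\Big),\qquad
\mathcal R:=\{w:\big||w|-\sqrt n\big|\le L\}.
$$
Then $|\nabla f|\le Cm$, $|\nabla^2f|\le Cm^2$ and $m(w)\le(1+|w-z|)\,m(z)$. Moreover,
\begin{equation}\label{eq:m}
\begin{gathered}
m\le C/R,\qquad \int m^3\le C/R,\qquad\int_Dm^2\le CL,\qquad m\ge c/\sqrt n\ \text{ on }D,\\
m\le Cn^{-1/5}\ \text{ on }\mathcal R,\qquad\int_{|w|=r}m\,|dw|\le CL\quad(r\le2\sqrt n).
\end{gathered}
\end{equation}

Under the law tilted by $e^{\Lambda(f)}$, the eigenvalues form a determinantal process. Its kernel $K_f$ is that of the orthogonal projection $P$ of $L^2(\C)$ onto
$$
\mathcal H:=\{q(w)\,e^{(f(w)-|w|^2)/2}:\deg q<n\}.
$$
Its intensity $\rho_f(z)=K_f(z,z)$ is the maximum of $|F(z)|^2$ over unit vectors $F\in\mathcal H$.

\begin{lemma}\label{le:kernel}
{\rm(i)} For $|z|\le\sqrt n-L$,
$$
|\rho_f(z)-\tfrac1\pi|\le Cm(z)^2,\qquad
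\int\big||K_f(w,z)|^2-\pi^{-2}e^{-|w-z|^2}\big|\,dw\le Cm(z).
$$
{\rm(ii)} For all $z$, $\rho_f(z)\le C$ and $\rho_f(z)\le(n+|z|)^C\rho_0(z)$.

\noindent{\rm(iii)} $\int_{\mathcal R}|\rho_f-\rho_0|\le CL^2$.
\end{lemma}

\begin{proof}
Let $k(w):=\pi^{-1/2}e^{w\bar z-|w|^2/2-|z|^2/2}$, so that $|k(w)|^2=\frac1\pi e^{-|w-z|^2}$, and let $g_\pm:=k\,e^{\pm(f-f(z))/2}$. The reproducing formula of the Fock space gives $\langle F,g_-\rangle=\sqrt\pi F(z)$ for $F\in\mathcal H$. Hence
$$
\sqrt\pi K_f(\cdot,z)=Pg_-,\qquad\pi\rho_f(z)=\|Pg_-\|_2^2 .
$$
Since $f$ is $C$-Lipschitz, Taylor's formula gives $\|g_\pm-k\|_2\le Cm(z)$. It also gives $\|g_-\|_2^2=1+O(m(z)^2)$, because the linear term integrates to zero. In particular $\rho_f\le C$.

Truncating the series of $e^{w\bar z}$ below degree $n$ turns $g_+$ into an element of $\mathcal H$. As $|f(w)|\le C\ln(n+|w|)$, the remainder has squared norm at most $\sum_{j\ge n}j^C|z|^{2j}e^{-|z|^2}/j!$ for $z\in D$. For $|z|\le\sqrt n-L$ this is negligible, by Cauchy--Schwarz and~\eqref{eq:poisson}. So $\|g_--Pg_-\|_2\le Cm(z)$, and (i) follows.

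The second bound in (ii) follows from the bound on $|f|$, since at least half of $\int|q|^2e^{-|w|^2}$ comes from $D(0,2\sqrt n)$ when $\deg q<n$.

For (iii), note that on $\{|w|\ge\sqrt n-3L\}$ we have $f=Q\ln|w|+2\Re g$, where $g=\frac12\sum\gamma_j\ln(1-z_j/w)$. If $\deg q<n$, then $qe^g$ has there a Laurent series $\sum_{j<n}c_jw^j$. Its terms are orthogonal on the annulus $\mathcal A:=\{||w|-\sqrt n|\le3L\}$, on which $|w|^Q$ is constant up to a factor $1+O(L/\sqrt n)$. By Cauchy--Schwarz, for $z\in\mathcal R$,
$$
\rho_f(z)\le\Big(1+\frac{CL}{\sqrt n}\Big)\sum_{-\infty<j<n}\frac{|z|^{2j}e^{-|z|^2}}{\int_{\mathcal A}|w|^{2j}e^{-|w|^2}} .
$$
Let $r_0:=\sqrt n-2L$. For $j\ge r_0^2$ the denominator is at least $\pi j!\,(1-2e^{-L^2})$, by~\eqref{eq:poisson}. For $j<r_0^2$, restricting the integral to $r_0\le|w|\le r_0+1$ bounds the term by $Ce^{-L^2}(1-n^{-1/2})^{r_0^2-j}$. Thus $\rho_f\le\rho_0+CL/\sqrt n$ on $\mathcal R$, and $\int_{\mathcal R}(\rho_f-\rho_0)_+\le CL^2$.

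Outside $\mathcal R$, the integral of $|\rho_f-\rho_0|$ is $O(L)$ by (i), (ii), \eqref{eq:rho0} and~\eqref{eq:m}. Since $\int(\rho_f-\rho_0)=0$, (iii) follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:gauss}]
(a) By~\eqref{eq:rho0}, the radial function $\rho_0-\sigma$ is concentrated on $\mathcal R$, and it has integral zero. The mean of $f$ over a circle $|w|=r$ in $\mathcal R$ is $Q\ln r$. Up to a negligible error, then,
$$
\int f(\rho_0-\sigma)=Q\int\ln\frac{|w|}{\sqrt n}\,(\rho_0-\sigma)=O(|Q|).
$$
Fix $t\in[0,1]$, and put $\delta:=\rho_{tf}-\rho_0$ and $\theta:=1/R+L^2n^{-1/5}$. Since $\frac d{dt}\ln\E e^{t\Lambda(f)}=\int f(\rho_{tf}-\sigma)$, it suffices to show
\begin{equation}\label{eq:goal}
\int f\delta=tV(f)+O(L\theta).
\end{equation}
Lemma~\ref{le:kernel}, \eqref{eq:rho0} and~\eqref{eq:m} give
\begin{equation}\label{eq:errors}
\begin{gathered}
\int m|\delta|\le C\theta,\qquad\int m|\rho_0-\sigma|\le CL,\qquad\int m^2|\rho_0-\sigma|\le C\theta,\\
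\iint m(z)^2\,\big||K_{tf}(w,z)|^2-|K_0(w,z)|^2\big|\,dw\,dz\le C\theta .
\end{gathered}
\end{equation}
In the last estimate we use $\int|K(w,z)|^2dw=K(z,z)$ for $|z|\ge\sqrt n-L$.

Define
$$
h:=\sum_j\gamma_j\,\db\big(f_{z_j,R_j}+f_{\tilde z_j,R_j}\big),\qquad H(u,w):=\frac{h(u)-h(w)}{u-w}.
$$
The function $\db f_{0,1}$ is smooth and equals $1/(2\bar w)$ for $|w|\ge1$. By scaling, $|h|\le Cm$, $|\partial h|\le Cm^2$ and $|H(u,w)|\le Cm(u)m(w)$.

Multiply the tilted joint density by $h(\lambda_i)$, apply $\partial/\partial\lambda_i$, integrate, and sum over $i$. This gives the Ward identity
$$
\int(\partial h+th\,\partial f-\bar wh)\,\rho_{tf}
+\frac12\iint H(u,w)\big(\rho_{tf}(u)\rho_{tf}(w)-|K_{tf}(u,w)|^2\big)=0.
$$
Subtract the same identity for $t=0$. The products of intensities contribute
$$
\iint H(u,w)\,\sigma(u)\delta(w)+\iint H(u,w)\,(\rho_0-\sigma+\tfrac12\delta)(u)\,\delta(w),
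$$
and the second term is $O(L\theta)$ by~\eqref{eq:errors}. Estimating the other terms by~\eqref{eq:errors} as well, we obtain
\begin{equation}\label{eq:ward}
\int G\delta=t\int h\,\partial f\,\sigma+O(L\theta),\qquad
G(w):=\bar wh(w)-\int H(u,w)\sigma(u)\,du.
\end{equation}

Let $\Phi(w):=\int\frac{h(u)\sigma(u)}{w-u}\,du$. The integral $\int\frac{\sigma(u)}{w-u}\,du$ equals $\bar w$ in $D$ and $n/w$ outside. So $G=\Phi$ in $D$ and $G=\Phi+(\bar w-n/w)h$ outside. We claim that
$$
\Phi(w)=\begin{cases}f(w)-Q\ln\sqrt n-i\sum\gamma_j\,\Im\ln(1-\bar z_jw/n),&w\in D,\\
\sum\gamma_j\ln(1-z_j/w),&w\notin D.\end{cases}
$$
Indeed, the right-hand side is continuous, vanishes at infinity, and has $\db$-derivative $h\mathbf 1_D$, and these properties characterize $\Phi$.

Hence $\Re G=f-Q\ln\sqrt n$ on $D$, and the same holds on $\mathcal R$ up to $O(Ln^{-1/5})$. By Lemma~\ref{le:kernel}(ii),(iii) and $\int\delta=0$, we get $\Re\int G\delta=\int f\delta+O(L\theta)$. Finally, $\partial f(u)=\frac12\int\frac{\nu(w)}{u-w}\,dw$, so
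$$
\Re\int h\,\partial f\,\sigma=-\frac12\Re\int\nu\,\Phi=V(f).
$$
Thus~\eqref{eq:ward} gives~\eqref{eq:goal}.

(b) In the setting of (a) we have
\begin{equation}\label{eq:cov}
V(f)=\frac12\sum_{i,j}\gamma_i\gamma_j\ln\frac{\sqrt n}{d_{ij}}+O(1).
\end{equation}
Let $\ell:=\ln L$, and obtain $f_1$ from $f$ by replacing each $R_j$ with $\max(R_j,\ell)$. By (a) and~\eqref{eq:cov}, $\E e^{\Lambda(f_1)}$ satisfies the claimed bound.

The function $g:=f-f_1$ vanishes outside $\Omega:=\bigcup D(z_j,\ell)$. The assumption on the negative $\gamma_j$ gives $\int_\Omega(|g|+e^g)\le\ell^C$. By Hadamard's inequality, the correlation functions of the law tilted by $e^{\Lambda(f_1)}$ are at most the products of the intensities. Under that law, $\prod_\lambda e^{g(\lambda)}\le\prod_\lambda(1+e^g\mathbf 1_\Omega)(\lambda)$ therefore has mean at most $\exp\int_\Omega e^g\rho_{f_1}$. So $e^{\Lambda(g)}$ has tilted mean at most $\exp(C\ell^C)=n^{o(1)}$.
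\end{proof}

The next lemma is the source of the number $\sqrt6$. Its proof adapts the usual argument for fractional moments of multiplicative cascades (cf.~\cite{KP}).

\begin{lemma}\label{le:circle}
Let $\gamma=\sqrt6$ and $2\le r=|w|\le\sqrt n-2n^{1/5}$. Then
$$
\E\Big[e^{(2-\gamma)\Psi(w)}\Big(\int_{|z|=r}e^{2\Psi(z)}|dz|\Big)^{\gamma/2}\Big]\le n^{1/2+o(1)}\,r^{4-\gamma}.
$$
\end{lemma}

\begin{proof}
Let $\beta:=\gamma/2-1\in(0,1)$. For $|z|=r$ and a power of two $R\in[4,4r]$, let $\Gamma$ be the set of $z'$ on the circle with $R\le4+|z-z'|<2R$. Let $y:=(1-R/(4r))z$, so that $D(y,R/4)\subset D(0,r)$. Put
$$
T:=e^{(2-\gamma)\Psi(w)+2\Psi(z)+(\gamma-2)\Psi_{R/4}(y)},\qquad
I:=\int_\Gamma e^{2\Psi(z')-2\Psi_{R/4}(y)}|dz'| .
$$
Since $x\mapsto x^\beta$ is subadditive, the expectation in the lemma is at most
$$
\int_{|z|=r}\sum_R\E[TI^\beta]\,|dz|.
$$

We apply Proposition~\ref{pr:gauss}(b) to $T$ and to the integrand of $TI$. In both cases $Q=2$, so the bound reads $n^{o(1)}\frac{\sqrt n}r\prod_{i,j}(r/d_{ij})^{\gamma_i\gamma_j/4}$, and all $d_{ij}\le2r$.

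The factors coupling $w$ to the other points have bounded product. Indeed, they all have negative exponents, except for $(r/d_{wy})^{(\gamma-2)(4-\gamma)/2}$ in the second case. That one is compensated by $(r/d_{wz})^{2-\gamma}$, because $d_{wz}\le2d_{wy}$ and $4-\gamma<2$.

The quantities $d_{zy},d_{z'y},d_{zz'},d_{yy}$ are comparable to $R$, and $\Gamma$ has length $O(R)$. Therefore $\E T\le M$ and $\E[TI]\le MR^2$, where
$$
M=n^{1/2+o(1)}\,r^{(2-\gamma)^2/4}\,(r/R)^{(\gamma^2-4)/4}.
$$
H\"older's inequality gives $\E[TI^\beta]\le(\E T)^{1-\beta}(\E[TI])^\beta\le MR^{\gamma-2}$. As $\gamma-2<\frac12=(\gamma^2-4)/4$, this is at most $n^{1/2+o(1)}r^{3-\gamma}$. Summing over the $O(L)$ values of $R$ and integrating in $z$ finishes the proof.
\end{proof}

\subsection{Extreme values}

\begin{proposition}\label{pr:upper}
For every $\e>0$, w.h.p.
$$
\sup_\C\Psi\le\big(\tfrac1{\sqrt2}+\e\big)L
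\qquad\text{and}\qquad
\max_\lambda\frac{e^{-\Psi^*(\lambda)}}{|\lambda|}\le n^{\frac1{\sqrt2}-\frac12+\e}.
$$
\end{proposition}

\begin{proof}
Let $\gamma=\sqrt8$. Proposition~\ref{pr:gauss}(b) and~\eqref{eq:second} give
$$
\E\int_Be^{\gamma\Psi}\le n^{2+o(1)},\qquad
\E\int_{||z|-\sqrt n|\le2n^{1/4}}e^{2\Psi}\le Cn^{5/4}.
$$
Since $\frac58<\frac2\gamma=\frac1{\sqrt2}$, Markov's inequality and~\eqref{eq:submean} prove the first bound on $D$. The maximum principle for $\chi(z)/z^n$ extends it to $\C$.

For the eigenvalues outside $B$, \eqref{eq:palm} gives
$$
\E\sum_{\lambda\notin B}e^{-2\Psi^*(\lambda)}=\int_{\C\setminus B}\frac{e^{2U(z)-|z|^2}}{\pi(n-1)!}\,dz\le Cn^{5/4}.
$$
Here the integrand is $O(\sqrt n)$ on $D$, and the integral outside $D$ is at most $n$. These eigenvalues have modulus at least $\frac12\sqrt n$, so w.h.p.\ they satisfy the second bound.

Now let $r\in[4,2\sqrt n]$ be a power of two. The contribution of an eigenvalue $\lambda\in D(0,r)$ to $\Psi_{r/4}(0)$ is $f_{0,r/4}(\lambda)=\ln r+O(1)$. By~\eqref{eq:palm} and Proposition~\ref{pr:gauss}(b),
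\begin{align*}
\E\sum_{\lambda\in B,\,|\lambda|\le r}e^{\gamma(\Psi_{r/4}(0)-\Psi^*(\lambda))}
&\le\frac{Cr^\gamma}{\sqrt n}\int_{B\cap D(0,r)}\E e^{\gamma\hat\Psi_{r/4}(0)+(2-\gamma)\hat\Psi(z)}\,dz\\
&\le n^{o(1)}\,r^{\gamma+1+(2-\gamma)^2/4}=n^{o(1)}r^4 .
\end{align*}
Also $\E e^{-4\e\Psi_{r/4}(0)}\le n^{2\e^2+o(1)}$. Hence, except with probability $n^{-c}$, all these eigenvalues satisfy
$$
\Psi^*(\lambda)\ge\Psi_{r/4}(0)-\sqrt2\ln r-\e L\ge-\sqrt2\ln r-2\e L .
$$
W.h.p.\ this holds for all $r$ at once, and all $|\lambda|\ge1/L$. For $\lambda\in B$ take the smallest $r\ge|\lambda|$. Then $|\lambda|\ge r/(4L)$, so $e^{-\Psi^*(\lambda)}/|\lambda|\le4L\,r^{\sqrt2-1}n^{2\e}$. As $r\le2\sqrt n$ and $\e$ is arbitrary, we are done.
\end{proof}

\begin{proposition}\label{pr:lower}
Let $\e>0$.

\noindent{\rm(a)} There is $\kappa>0$ with the following property. If $S=S_n\subset D$ is a deterministic measurable set of area at least $n^{1-\kappa}$, then w.h.p.\ $S$ contains a point $z$ and an eigenvalue $\lambda$ with
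$$
\min\big(\Psi(z),-\Psi^*(\lambda)\big)\ge\big(\tfrac1{\sqrt2}-\e\big)L.
$$
{\rm(b)} W.h.p.\ there are a point $z$ and an eigenvalue $\lambda$ with $\frac14\sqrt n\le|z|\le\frac12\sqrt n$, $\big||z|-|\lambda|\big|\le1$, and
$$
\min\big(\Psi(z),-\Psi^*(\lambda)\big)\ge\big(\tfrac{\sqrt6}4-\e\big)L.
$$
\end{proposition}

\begin{proof}
We use Kistler's multiscale second moment method~\cite{Kistler}, with a weight that forces an eigenvalue into a prescribed set. Let $\gamma_*=\sqrt8$ in (a) and $\gamma_*=\sqrt6$ in (b). Fix a large integer $J$ and a small $\eta>0$, and put
$$
\gamma:=\gamma_*-2\eta,\qquad\kappa:=\frac{\eta^2}{20J},\qquad s:=\frac L{4J},\qquad R_k:=\sqrt n\,e^{-2ks}.
$$

{\em Candidates.} A candidate $\tau$ consists of one or two points $z_i$, with signs $\varsigma_i$, and a set $S_\tau$.

In (a), remove from $S$ the points within $3R_1$ of $\partial D$, cut the rest along the unit square grid, and keep the pieces of area at least $n^{-2\kappa}$. At least $\frac12n^{1-\kappa}$ pieces remain. Each piece $S_\tau$, with a point $z_1$ chosen in it, is a candidate. We run the argument once with $\varsigma_1=1$ and once with $\varsigma_1=-1$.

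In (b), the candidates are the pairs $z_1=re^{ia/r}$, $z_2=-re^{ib/r}$, for integers $r\in[\frac14\sqrt n,\frac12\sqrt n]$ and $a,b\in[0,r]$. We take $\varsigma_1=1$, $\varsigma_2=-1$ and $S_\tau=D(z_2,1)$. Every first point is at distance at least $c\sqrt n$ from every second point.

For two candidates $\tau,\tau'$, let $j_i$ be the largest $j\in\{0,\dots,J-1\}$ with $|z_i-z_i'|\le2R_j$. Given $\tau$, the proportion of $\tau'$ with prescribed values $j_i$ is at most
\begin{equation}\label{eq:count}
Cn^\kappa\exp\Big(-\tfrac12\gamma_*^2\,s\sum_ij_i\Big).
\end{equation}
In (a) it is at most $CR_{j_1}^2/n^{1-\kappa}$, which is this bound. In (b), if say $j_1\ge j_2$, it is at most
$CR_{j_1}^2R_{j_2}/n^{3/2}=Ce^{-(4j_1+2j_2)s}\le Ce^{-3(j_1+j_2)s}$.

{\em Increments.} For $1\le k\le J-2$ put
$$
Y_{ik}:=\varsigma_i\big(\Psi_{R_{k+1}}(z_i)-\Psi_{R_k}(z_i)\big),\qquad Y_\tau:=\sum_{i,k}Y_{ik}.
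$$
Each $Y_{ik}$ is of the form $\Lambda(f)$, with $Q=0$ and $f=0$ outside $D(z_i,R_k)$. By Proposition~\ref{pr:gauss}(a), the joint exponential moments of the increments of two candidates are, up to a factor $1+o(1)$, those of centered Gaussians with covariance form $V$. By~\eqref{eq:cov}, this form has the following values.
\begin{itemize}
\item Each increment has variance $s+O(1)$. Distinct increments of one candidate have covariance $O(1)$.
\item If $k>j_i$, the increment $Y'_{ik}$ of $\tau'$ has covariance $O(1)$ with every increment of $\tau$.
\item If all $j_i=0$, the covariances between $\tau$ and $\tau'$ vanish exactly, because the supports are disjoint.
\end{itemize}

Let $\mathcal G_\tau$ be the event that, for all $i$ and $k$,
\begin{gather*}
|Y_{ik}-\gamma s|\le\eta s,\qquad|\Psi_{R_1}(z_i)|\le s,\\
\Psi(z_i)\ge\Psi_{R_{J-1}}(z_i)-s,\qquad
\int_{D(z_i,3)}e^{2\Psi}\le e^{2\Psi_{R_{J-1}}(z_i)+3s}.
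\end{gather*}
Write $\E_\tau$ for the expectation tilted by $e^{\gamma Y_\tau}$. Proposition~\ref{pr:gauss} gives, for $a\in\{-1,2\}$ and $z\in D(z_i,3)$,
\begin{gather*}
\E_\tau e^{\pm\eta(Y_{ik}-\gamma s)}\le Ce^{\eta^2s/2},\qquad
\E_\tau e^{\pm\Psi_{R_1}(z_i)}\le n^{o(1)}e^{s/2},\\
\E_\tau e^{a(\Psi(z)-\Psi_{R_{J-1}}(z_i))}\le n^{o(1)}e^{a^2s/2}.
\end{gather*}
In the last two bounds the cross terms with $Y_\tau$ cancel. By Markov's inequality, $\mathcal G_\tau$ fails with tilted probability at most $n^{o(1)}e^{-\eta^2s/2}$.

{\em The two moments.} Let $N_\tau$ be the number of eigenvalues in $S_\tau$, multiplied by $\pi/\mathrm{area}(S_\tau)$. Tilt the law by any bounded combination of increments of $\tau$ and $\tau'$. By Lemma~\ref{le:kernel}(i), the intensity on $S_\tau\cup S_{\tau'}$ is then $(1+o(1))/\pi$, and the two-point function is at most the product of the intensities. So $N_\tau$ has tilted mean $1+o(1)$. The tilted mean of $N_\tau N_{\tau'}$ is at most $1+o(1)$ if $S_\tau\cap S_{\tau'}=\emptyset$, and at most $Cn^{2\kappa}$ in any case.

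Put
$$
Z_\tau:=N_\tau\,\mathbf 1_{\mathcal G_\tau}\,e^{\gamma Y_\tau}/\E e^{\gamma Y_\tau}.
$$
By Cauchy--Schwarz and the choice of $\kappa$,
$$
\E Z_\tau\ge1-o(1)-n^{\kappa+o(1)}e^{-\eta^2s/4}=1-o(1).
$$
If all $j_i=0$, dropping the indicators gives $\E Z_\tau Z_{\tau'}\le1+o(1)$. Otherwise we first use $\mathcal G_{\tau'}$ to replace each $Y'_{ik}$ with $k\le j_i$ by $(\gamma+\eta)s$, and then drop the indicators. This gives
$$
\E Z_\tau Z_{\tau'}\le Cn^{2\kappa}\exp\Big(\big(\tfrac12\gamma^2+\gamma\eta\big)s\sum_ij_i\Big).
$$
We have $\frac12\gamma_*^2-\frac12\gamma^2-\gamma\eta=\gamma_*\eta$. By~\eqref{eq:count}, the latter pairs contribute at most $Cn^{3\kappa}e^{-\gamma_*\eta s}=o(1)$ to the second moment of the average of the $Z_\tau$. That average has mean at least $1-o(1)$ and second moment at most $1+o(1)$. Hence w.h.p.\ some $Z_\tau$ is positive.

For such a candidate, $\varsigma_i\Psi_{R_{J-1}}(z_i)\ge\big((J-2)(\gamma-\eta)-1\big)s$. Put
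$$
M:=\big((J-2)(\gamma-\eta)-3\big)s.
$$
If $\varsigma_i=1$, then $\Psi(z_i)\ge M$. If $\varsigma_i=-1$, then $S_\tau\subset D(z_i,2)$ contains an eigenvalue $\lambda$, and~\eqref{eq:submean} gives $-\Psi^*(\lambda)\ge M$. Finally, $M/L\to\gamma_*/4$ as $J\to\infty$ and $\eta\to0$.
\end{proof}

\section{Proofs of the Main Results}\label{se:proofs}

Since $\e$ is arbitrary, it is enough to prove each bound with a fixed multiple of $\e$ in its place.

\begin{proof}[Proof of Theorem~\ref{th:basis}]
By~\eqref{eq:stirling} and~\eqref{eq:second}, w.h.p.\ $\|\chi\|_F\,\omega_Fe^{-U}\le n^{3/4+\e}$ on $\C$. The upper bound follows from~\eqref{eq:cond} and Proposition~\ref{pr:upper}.

Now consider any norm given by an inner product. Take $\kappa\le\min(\e,\frac12)$ as in Proposition~\ref{pr:lower}(a), and let $d:=\lceil n^{1-\kappa/2}\rceil$. There are a Fock-orthonormal basis $e_0,\dots,e_n$ and numbers $t_0\ge\dots\ge t_n>0$ with
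$$
\Big\|\sum c_ie_i\Big\|^2=\sum|c_i|^2/t_i,\qquad\omega^2=\sum t_i|e_i|^2 .
$$
Scaling the norm does not change $\cond$, so we may assume $t_d=1$. We show that the indices $i\ge d$ make $\|\chi\|$ large, while the others make $\omega$ large.

Write $\chi=\sum c_ie_i$. As $\E|c_i|^2=n!$, w.h.p.\ $\sum_{i<d}|c_i|^2\le n^{1-\kappa/4}n!$. By~\eqref{eq:focklow} with $\delta=\kappa/8$, w.h.p.
\begin{equation}\label{eq:chilarge}
\|\chi\|^2\ge\|\chi\|_F^2-\sum_{i<d}|c_i|^2\ge n^{1-\kappa}\,n!\,.
\end{equation}

The function $b(z):=e^{-|z|^2}\sum_{i<d}|e_i(z)|^2$ has integral $\pi d$ and satisfies $b\le e^{-|z|^2}\omega_F^2\le1$. By~\eqref{eq:poisson}, its integral outside $D$ is $O(\sqrt n)$. Hence the set $S:=\{z\in D:b(z)\ge d/(2n)\}$ has area at least $\frac12\pi d-O(\sqrt n)\ge n^{1-\kappa}$.

On $S$ we have $\omega^2\ge b\,e^{|z|^2}\ge n^{-\kappa}e^{|z|^2}$. With~\eqref{eq:stirling} and~\eqref{eq:chilarge}, this gives $\|\chi\|\,\omega e^{-U}\ge cn^{3/4-\kappa}$ on $S$. The eigenvalue $\lambda\in S$ provided by Proposition~\ref{pr:lower}(a) therefore satisfies, by~\eqref{eq:cond},
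$$
\cond(\chi,\lambda)\ge c\,n^{3/4-\kappa}\,n^{1/\sqrt2-\e}\,n^{-1/2}\ge c\,n^{\alpha_1-2\e}.
$$
This proves the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:norm}]
For the weighted supremum norm, $\|\chi\|=e^{\sup\Psi}$ and $\omega\le e^U$. The upper bound follows from~\eqref{eq:cond} and Proposition~\ref{pr:upper}.

For an arbitrary norm, let $\mu>0$ be a median of the deterministic function $\omega e^{-U}$ on $D$. Apply Proposition~\ref{pr:lower}(a) to the subsets of $D$ where $\omega e^{-U}\le\mu$ and where $\omega e^{-U}\ge\mu$. W.h.p.\ the first contains a point $z$ with
$$
\|\chi\|\ge\frac{|\chi(z)|}{\omega(z)}\ge\frac{e^{\Psi(z)}}\mu\ge\frac{n^{1/\sqrt2-\e}}\mu,
$$
and the second contains an eigenvalue $\lambda$ with $e^{-\Psi^*(\lambda)}\ge n^{1/\sqrt2-\e}$. In~\eqref{eq:cond} the number $\mu$ cancels, and we get $\cond(\chi,\lambda)\ge n^{\alpha_2-2\e}$.
\end{proof}

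\begin{proof}[Proof of Theorem~\ref{th:cw}]
We begin with the lower bound. Take $z$ and $\lambda$ from Proposition~\ref{pr:lower}(b), and let $r:=|z|$. W.h.p.\ $\|\chi\|_F^2\le n^2n!$. Then Cauchy--Schwarz, \eqref{eq:stirling} and~\eqref{eq:poisson} give $\sum_{k\notin W(r)}|a_k|r^k\le e^{U(z)}$.

For $k\in W(r)$, the function $u\mapsto k\ln u-u^2/2$ has derivative $O(L^{2/3})$ on $[r-1,r+1]$. Hence
$$
e^{-U(\lambda)}\sum_k|a_k||\lambda|^k\ge n^{-o(1)}e^{-U(z)}\sum_{k\in W(r)}|a_k|r^k\ge n^{-o(1)}\big(e^{\Psi(z)}-1\big).
$$
Multiplying by $e^{-\Psi^*(\lambda)}/|\lambda|$, we obtain $\Cw(\chi,\lambda)\ge n^{\alpha_3-3\e}$.

For the upper bound, let $\lambda$ be any eigenvalue, $r:=|\lambda|$, and $q=\sum q_kX^k:=\chi/(X-\lambda)$. For $I\subset\{0,\dots,n-1\}$ put
$$
\Sigma_I(\lambda):=\frac1{|q(\lambda)|}\sum_{k\in I}|q_k|r^k .
$$
Write $\Sigma_{\rm in}$ and $\Sigma_{\rm out}$ for the cases where $I$ consists of the indices inside and outside $W(r)$. Since $a_k=q_{k-1}-\lambda q_k$ and $\chi'(\lambda)=q(\lambda)$,
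$$
\Cw(\chi,\lambda)\le2\,\Sigma_{\rm in}(\lambda)+2\,\Sigma_{\rm out}(\lambda).
$$
By~\eqref{eq:palm} and Cauchy--Schwarz, for any region $\Omega$ and any $I=I(r)$,
\begin{equation}\label{eq:crude}
\E\sum_{\lambda\in\Omega}\Sigma_I(\lambda)^2\le\frac1\pi\int_\Omega\#I(|z|)\sum_{k\in I(|z|)}\frac{|z|^{2k}e^{-|z|^2}}{k!}\,dz .
\end{equation}
We may ignore eigenvalues with $r>\sqrt n+n^{1/4}$, as w.h.p.\ there are none. For $\Sigma_{\rm out}$ the right-hand side of~\eqref{eq:crude} is then negligible. For $\Sigma_{\rm in}$, on the region where $r\le2$ or $|r-\sqrt n|\le n^{1/4}$, it is at most $n^{5/4+o(1)}$. This suffices because $\frac58<\alpha_3$.

For the remaining eigenvalues, Cauchy--Schwarz and Parseval's identity give
$$
\Sigma_{\rm in}(\lambda)^2\le\frac{CL^2}{|q(\lambda)|^2}\int_{|z|=r}|q(z)|^2\,|dz| .
$$
Let $\gamma=\sqrt6$. We use~\eqref{eq:palm}, the fact that $\hat U$ is radial, and Lemma~\ref{le:circle} for size $n-1$:
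$$
\E\sum_{\lambda\in B,\,|\lambda|\ge2}\Sigma_{\rm in}(\lambda)^\gamma\le n^{o(1)}\int_B|w|^{4-\gamma}dw\le n^{3-\gamma/2+o(1)}=n^{\gamma\alpha_3+o(1)} .
$$
By Markov's inequality, w.h.p.\ $\Cw_{\max}(\chi)\le n^{\alpha_3+\e}$. This proves convergence in probability.

Finally, $|\lambda\chi'(\lambda)|\le n\sum|a_k||\lambda|^k$ shows that $\Cw_{\max}(\chi)\ge1/n$. And~\eqref{eq:crude}, with all indices and $\Omega=\C$, shows that $\E\Cw_{\max}(\chi)^2\le4n^2$. So the variables $L^{-1}\ln\Cw_{\max}(\chi)$ are uniformly integrable, and they converge in mean.
\end{proof}

\section{Additional remarks}\label{se:remarks}

The variance of the entries plays no role. Replacing $A$ by $cA$ amounts to the substitution $X\mapsto X/c$, which permutes the bases and the norms of $\Pn$ and leaves $\Cw$ unchanged. With the normalization $\E|A_{ij}|^2=2$ of~\cite{BCR}, the basis in Theorem~\ref{th:basis} becomes $X^k/\sqrt{2^kk!}$.

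It is instructive to compare $\chi_A$ with the matrix it comes from. The spectral projector of a typical eigenvalue of $A$ has norm of order $\sqrt n$, by Bourgade and Dubach~\cite[Thm.~1.1]{BD}. Its relative condition number with respect to the Frobenius norm of $A$ is therefore of order $n$. Since $\alpha_1<1$, in the basis of Theorem~\ref{th:basis} even the worst zero of $\chi_A$ has a smaller condition number than that. This compares two sensitivities. It says nothing about the errors made by an algorithm that computes the coefficients of $\chi_A$.

Our results concern complex Gaussian matrices, and they do not identify the factors $n^{o(1)}$. We also do not know whether some other basis has a componentwise exponent smaller than $\alpha_3$.

\end{document}
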